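# Budgeted Influence Maximization under Independent Cascades: Beating 1−1/e on Concentrated Optima in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *budgeted influence maximization (BIM)*, each node of a network has a cost, and we seek a seed set of maximum expected influence within a budget. Bian, Guo, Wang and Yu give a $(0.355-\epsilon)$-approximation whose time bound grows with the number of seeds that the budget can buy.

We improve both the ratio and the time. List the $k$ seeds of an optimal solution in any order, and let $q_j$ be the fraction of its influence added by the $j$-th seed. We obtain, with high probability, the ratio $1-\prod_j(1-q_j)-\epsilon$. This is at least $1-(1-1/k)^k-\epsilon$. For small $\epsilon$, it exceeds $1-1/e$ by a constant whenever one optimal seed carries a constant share of the influence.

For fixed $\epsilon$, our algorithm takes nearly linear time under the independent cascade model, for all positive costs and all budgets. Under the linear threshold model, if every node is affordable, we obtain the same ratio with the time multiplied by the largest size of a feasible set. The dependence on $1/\epsilon$ is exponential.

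## 1. INTRODUCTION

*Influence maximization (IM)* asks for $k$ users who together start the largest expected cascade [16]. In its budgeted version, users have different costs and the total cost is limited to $B$.

Consider a graph with $n$ nodes and $m$ edges, and let $k_{max}$ be the largest size of a feasible set. The IMAGE framework of Bian et al. [5] returns a $(0.355-\epsilon)$-approximation with probability $1-\delta$. It takes $O((k_{max}\ln n+\ln(1/\delta))(m+n)/\epsilon^2)$ expected time under the *independent cascade (IC)* and *linear threshold (LT)* models.

Two other lines of work give stronger guarantees in other settings. With an oracle for the objective, Ene and Nguyen [8] reach $1-1/e-\epsilon$ under a budget, using nearly linearly many queries for fixed $\epsilon$. For unit costs, Seddighin [21] and Zhang [25] reach $1-1/e-\epsilon$ in nearly linear time for every $k$.

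The constant $1-1/e$ is optimal in the worst case [10]. In a budgeted campaign, however, a few celebrities may supply much of the influence while many cheap users supply the rest. Enumerating the celebrities exploits this structure, but costs a factor $n$ for each of them. We show how to exploit it in nearly linear time. Our contributions are as follows.

- We prove the ratio $1-\prod_j(1-q_j)-\epsilon$ for arbitrary positive costs. It is at least $3/4-\epsilon$ if an optimum has two seeds, and $0.703-\epsilon$ if it has three. It is at least $0.696-\epsilon$ if one optimal seed alone achieves half of the optimum, however many other seeds there are. The algorithm is not given the shares $q_j$.
- Under IC, we achieve this ratio in time $2^{\mathrm{poly}(1/\epsilon)}(m+n)\log^{O(1)}(n/\delta)$. This bound does not depend on the budget or the costs, and some nodes may be unaffordable.
- Under LT with all nodes affordable, we achieve the same ratio with an extra factor $k_{max}$ in the time.

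When all shares tend to zero, our ratio tends to $1-1/e-\epsilon$. The hidden factors in the time are large, and we report no experiments.

## 2. PRELIMINARIES

### 2.1 Problem Definition

Let $G=(V,E)$ be a directed graph with $n\ge2$. Under IC, each edge $e$ is *live* independently with probability $p_e$. Under LT, each node independently selects at most one incoming edge to be live, choosing $e$ with probability $p_e$ [16]. We write $u\to v$ if there is a live path from $u$ to $v$. The *cascade* of $S$ is the set of nodes reachable from $S$, and $\sigma(S)$ is its expected size.

Each node has a cost $c(v)>0$. A set is *feasible* if its cost is at most $B$, and a node is *affordable* if it is feasible alone. Let OPT be the largest influence of a feasible set. We assume that some node is affordable, so $\mathrm{OPT}\ge1$.

**Definition 1.** For an ordered nonempty set $O=(o_1,\dots,o_k)$, the *credit* of $o_j$ is $\sigma(\{o_1,\dots,o_j\})-\sigma(\{o_1,\dots,o_{j-1}\})$. Its *share* $q_j$ is its credit divided by $\sigma(O)$. For a vector $z$, put $\rho(z)=1-\prod_i(1-z_i)$, and let $\rho(O)=\rho(q)$.

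Arithmetic, logarithms, exponentials and uniform random draws take unit time. The notation $\tilde O$ hides a fixed power of $\log(n/\delta)$, and $O(\cdot)$ hides absolute constants. In the proofs, $\epsilon\le1/20$ and $1/\epsilon$ is an integer. We prove error bounds of $O(\epsilon)$ and then rescale. The model is IC except in Theorem 2.

### 2.2 Existing Solutions Revisited

The *reverse reachable (RR)* set of $t$ is $R_t=\{v:v\to t\}$. For a function $X$ of a set, write
$$\langle X\rangle=\sum_{t\in V}\mathbb E[X(R_t)].$$
Let $\chi_S(R)$ be the indicator that $S$ meets $R$. Then $\sigma(S)=\langle\chi_S\rangle$ [6]. The credit of $o_j$ is the $\langle\cdot\rangle$-measure of the RR sets in which $o_j$ is the first seed of $O$.

IMAGE samples RR sets and covers them greedily. A cheap node that reaches a large audience with probability $1/k$ appears in only about one of every $k$ samples, and each sample may traverse most of the graph. For unit costs, Zhang [25] shortens these traversals by stopping at reserved seeds. With general costs, the nodes that one would reserve may be too expensive.

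## 3. PROPOSED FRAMEWORK

### 3.1 Overview

**Theorem 1.** *Under IC, for any positive costs, any budget that affords some node, and $\epsilon,\delta\in(0,1/2)$, we can compute a feasible set $S$ in time $2^{\mathrm{poly}(1/\epsilon)}\tilde O(m+n)$ such that, with probability at least $1-\delta$, every feasible ordered set $O$ satisfies*
$$\sigma(S)\ \ge\ \rho(O)\,\sigma(O)-\epsilon\,\mathrm{OPT}.$$

The AM–GM inequality gives $\rho(O)\ge1-(1-1/k)^k$. Also $\rho(O)\ge1-(1-q_1)e^{q_1-1}$. These two bounds give the figures in Section 1.

The algorithm fills at most $b=6/\epsilon^2$ *slots*. A *single slot* stands for one important seed of $O$. The remaining seeds are represented by $1/\epsilon$ *bundle slots*, each of which holds a set of cheap nodes. Every slot collects $T$ candidates and finally selects one at random. We set
$$\eta=\epsilon/b,\qquad T=\lceil(2b^2/(\eta\epsilon))^2\rceil,\qquad \delta_0=1/(10bT).$$

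**Algorithm 1: Slot Selection**

1. Compute the list of pairs $(\tau,\beta)$ from Lemma 3.
2. Branch over the number of single slots, over either no bundle slots or $1/\epsilon$ bundle slots with a listed pair, and over a coefficient $\alpha_i\in\{0,\epsilon,\dots,1\}$ for each slot. Set $z^0=0$.
3. For $p=1,\dots,T$:
   - For each slot $i$, compute the list of Lemma 4 for the weight $R\mapsto\phi_i(z^{p-1}(R))$ defined in Section 3.2. Branch over its members $A_i^p$.
   - Define $z_i^p=\frac1p\sum_{p'\le p}\chi_{A_i^{p'}}$.
4. At each leaf, repeat $O(1/\epsilon)$ times: independently choose a uniform candidate from each slot, and keep the union if it is feasible.

Section 3.2 constructs the potential that guides Step 3. Section 3.3 constructs the candidate lists. Both rely on the influence estimator of Section 3.4.

### 3.2 Tightened Bounds of BIM

The usual coverage relaxation [1] values all slots equally. We instead weight them by a tangent plane of $\rho$ at the share vector.

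**Lemma 1.** *Let $q\ge0$ with $\sum_iq_i=1$, and put*
$$\alpha_i=\rho(q)+\partial_i\rho(q)-\sum_jq_j\,\partial_j\rho(q).$$
*Then $0\le\alpha_i\le1$ and $\alpha\cdot q=\rho(q)$. Moreover, $\alpha\cdot y\le\rho(y)$ whenever $y\ge0$ and $\|y\|_1\le1$.*

*Proof.* We first show that $\rho$ is convex on the simplex. Take an interior point $y$ and a direction $d$ with $\sum d_i=0$, and let $u_i=d_i/(1-y_i)$. The second derivative of $\rho$ along $d$ is
$$\Big(\sum u_i^2-\big(\sum u_i\big)^2\Big)\prod(1-y_i).$$
Since $\sum u_i=\sum u_iy_i$ and $\sum y_i^2\le1$, this is nonnegative by Cauchy–Schwarz.

Hence $\rho(y)\ge\rho(q)+\nabla\rho(q)\cdot(y-q)=\alpha\cdot y$ on the simplex, with equality at $q$. The map $\theta\mapsto\rho(\theta y)$ is concave on $[0,1]$ and vanishes at $0$, which extends the inequality to $\|y\|_1\le1$.

Taking $y$ to be a unit vector gives $\alpha_i\le1$. For independent events of probabilities $q_j$, the sum $\sum q_j\partial_j\rho(q)$ is the probability that exactly one occurs. It is therefore at most $\rho(q)$, so $\alpha_i\ge0$. □

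The partial derivatives of $g\mapsto\|g\|_1\rho(g/\|g\|_1)$ are exactly these $\alpha_i$. Thus $\rho(O)\sigma(O)$ is 1-Lipschitz in the credit vector, in the $\ell_1$ norm.

For coefficients $\alpha_i\in[0,1]$ and $z\ge0$, linear programming duality gives
$$\Psi(z):=\max\{\alpha\cdot y:0\le y\le z,\ \|y\|_1\le1\}=\min_{\pi\in[0,1]}\Big\{\pi+\sum_iz_i(\alpha_i-\pi)_+\Big\}.$$
Define $\Phi(z)$ by adding $\eta\pi^2/2$ inside this minimum. Let $\pi(z)$ be the minimizer for $\Phi$, and put $\phi_i(z)=(\alpha_i-\pi(z))_+$.

**Lemma 2.** *For $z,z'\ge0$ we have $\Psi(z)\le\Phi(z)\le\Psi(z)+\eta\|z\|_1$, and*
$$-\frac{\|z'-z\|_1^2}{2\eta}\le\Phi(z')-\Phi(z)-\phi(z)\cdot(z'-z)\le0.$$

*Proof.* If $\|z\|_1\le1$, both minima are attained at $\pi=0$. Otherwise they differ by at most $\eta/2$.

For the upper bound in the display, use $\pi(z)$ in the minimum defining $\Phi(z')$. For the lower bound, let $\pi$ be arbitrary and put $d=|\pi-\pi(z)|$. By strong convexity, the objective for $z'$ at $\pi$ is at least
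$$\Phi(z)+\eta d^2/2+\phi(z)\cdot(z'-z)-d\|z'-z\|_1.$$
Now minimize over $d$. □

Next we divide $O$ among the slots. Put $c_\tau(v)=\max\{c(v),\tau/n\}$. We consider only pairs $(\tau,\beta)$ with $\tau/n\le\beta\le n\tau$ and $\epsilon\beta+\tau\le B$. A feasible set $Q$ *fits* such a pair if each of its nodes costs at most $\tau$ and $c_\tau(Q)\le(1+\epsilon)\beta$.

**Lemma 3.** *In time $\mathrm{poly}(1/\epsilon)\tilde O(m+n)$ we can list $O(\epsilon^{-2}\log^3n)$ pairs such that the following holds with probability at least $0.9$. For every feasible ordered $O$, either $|O|\le b-1/\epsilon$, or there are a set $H\subseteq O$ with $|H|\le b-1/\epsilon$, a listed pair $(\tau,\beta)$, and a set $Q$ fitting it, such that:*

1. *every seed in $O\setminus H$ has share below $\epsilon$;*
2. *$c(H)+\beta+\tau/\epsilon\le B$;*
3. *the RR sets that miss $Q$, and whose first seed of $O$ lies outside $H$, have measure at most $2\epsilon\,\mathrm{OPT}$.*

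*Proof.* Sort the nodes $v_1,\dots,v_n$ by increasing cost, and let $P_i=\{v_1,\dots,v_i\}$. Add auxiliary nodes $d_i$ with sure edges to $v_i$ and $d_{i-1}$. One call to Lemma 9 then estimates every $\sigma(P_i)$ within a factor $1\pm\epsilon/8$.

Group the estimates by powers of $1+\epsilon/4$, and mark the least index in each group. Every $i$ then has a marked $j\le i$ with $\sigma(P_i)\le(1+\epsilon)\sigma(P_j)$. List all admissible pairs with $\tau=2^ac(v_j)$ and $\beta=(1+\epsilon)^{a'}\tau/n$, where $j$ is marked, $a,a'$ are nonnegative integers, and $a\le\lceil\log_2n\rceil$.

At most $1/\epsilon$ seeds of $O$ have share at least $\epsilon$. Sort the other seeds by decreasing cost. If there are at most $4/\epsilon^2$ of them, the first alternative holds.

Otherwise, among the first $1/\epsilon$ blocks of $4/\epsilon$ consecutive seeds in this list, some block $D$ has total share at most $\epsilon$. Let $Q_0\ne\emptyset$ consist of the seeds after $D$, and let $H=O\setminus(D\cup Q_0)$. Let $\tau^*$ be the least cost in $D$, so that $c(D)\ge4\tau^*/\epsilon$. Let $P_i$ consist of all nodes of cost at most $\tau^*$, and take the marked index $j$ for $i$.

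- **Case 1: $c(v_j)\ge\tau^*/n$.** Take $Q=Q_0$ and $\tau=2^ac(v_j)\in[\tau^*,2\tau^*)$.
- **Case 2: $c(v_j)<\tau^*/n$.** Take $Q=P_j$ and $\tau=c(v_j)$. Then $c_\tau(Q)<\tau^*$, so $Q$ is feasible. The RR sets that meet $Q_0$ but miss $Q$ have measure at most $\sigma(P_i)-\sigma(P_j)\le\epsilon\,\mathrm{OPT}$.

In both cases take the largest grid value $\beta\le c_\tau(Q)$. Then $\beta+\tau/\epsilon\le c(Q_0)+c(D)$, which gives item 2. Item 3 follows because $D$ has total credit at most $\epsilon\,\mathrm{OPT}$. □

### 3.3 Efficient Node Selection

A *pattern weight* is a function $\varphi(R)\in[0,1]$ determined by which of at most $bT$ given node sets meet $R$. The weights in Algorithm 1 have this form. Put $f_\varphi(S)=\langle\varphi\chi_S\rangle$.

**Lemma 4.** *For a pattern weight $\varphi$, each of the following lists has length $\mathrm{poly}(1/\epsilon)$ and can be computed in time $2^{\mathrm{poly}(1/\epsilon)}\tilde O(m+n)$.*

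*(a) A list of affordable nodes. For any fixed affordable $o$, with probability at least $1-\delta_0$ it contains a node $v$ with $c(v)\le c(o)$ and $f_\varphi(v)\ge f_\varphi(o)-O(\eta)\mathrm{OPT}$.*

*(b) Given $(\tau,\beta)$, a list of sets of cost at most $\epsilon\beta+\tau$. For any fixed $Q$ fitting the pair, with probability at least $1-\delta_0$ it contains a set $A$ with $f_\varphi(A)\ge\epsilon f_\varphi(Q)-O(\epsilon^2)\mathrm{OPT}$.*

Replacing $\varphi$ by $\max\{\varphi,\eta\}$ changes the value of a feasible set by at most $\eta\,\mathrm{OPT}\le\epsilon^2\mathrm{OPT}$. We therefore assume $\varphi\ge\eta$ in the rest of this subsection.

**Weighted influence.** For $Y\subseteq V$, let $d_v^\varphi(Y)$ be $f_\varphi(v)$ computed in $G-Y$, and let $d_v(Y)$ be $\sigma(v)$ computed in $G-Y$. Both are zero for $v\in Y$. The function $d_v$ is decreasing, and $\eta d_v\le d_v^\varphi\le d_v$.

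Suppose $Y$ is the cascade of a seed set chosen independently of the edges. Given $Y$, the edges leaving it are dead and the edges of $G-Y$ have their original distribution. Hence
$$\sum_t\mathbb E\big[\varphi(R_t)\,\mathbf 1(v\in R_t,\ t\notin Y)\ \big|\ Y\big]=d_v^\varphi(Y).\tag{1}$$

For a given $Y$, we can estimate all $d_v^\varphi(Y)$ within a factor $1\pm\eta/8$ in time $2^{\mathrm{poly}(1/\epsilon)}\tilde O(m+n)$, as follows. By inclusion–exclusion, $\varphi$ is a combination of at most $2^{bT}$ functions $1-\chi_A$, with coefficients of absolute value at most $2^{bT}$. By (1), applied in $G-Y$ with weight 1, the term for $A$ equals $\mathbb E\,d_v(Y\cup Y')$, where $Y'$ is the cascade of $A\setminus Y$ in $G-Y$. Each sample of this quantity lies in $[0,d_v(Y)]$ and can be estimated by Lemma 9. Hoeffding's inequality therefore gives each term to within $\eta^24^{-bT}d_v(Y)/8$, which suffices.

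**Trimmed marginal gains.** For a vector $y\ge0$, seed each $v$ independently with probability $1-e^{-y_v}$, and let $Y_y$ be the cascade. Write $y(R)=\sum_{v\in R}y_v$ and put
$$F_\varphi(y)=\langle\varphi(R)(1-e^{-y(R)})\rangle.$$
By (1), $\partial_vF_\varphi(y)=\mathbb E\,d_v^\varphi(Y_y)$.

This mean may be dominated by rare cascades, so we trim it. Let $\gamma=(\epsilon/(9+9\log_2n))^{13}$. Let $\theta_v(y)$ be the least $\theta\ge0$ with $\Pr[d_v(Y_y)>\theta]\le\gamma$, and define
$$w_v^-(y)=\mathbb E\min\{d_v^\varphi(Y_y),\theta_v(y)\}.$$
In time $2^{\mathrm{poly}(1/\epsilon)}\tilde O(m+n)$ we can compute numbers $w_v$ that satisfy, with high probability,
$$(1-\epsilon)w_v^-(y)\le w_v\le\partial_vF_\varphi(y)\quad\text{for all }v.\tag{2}$$

To do so, note that $\Pr[d_v\ge\theta_v]\ge\gamma$, so $w_v^-\ge\eta\gamma\theta_v$. Draw $O(\epsilon^{-1}\log(n/\delta))$ batches, each of $O((\eta\gamma\epsilon^2)^{-1}\log(n/(\epsilon\delta)))$ cascades. By Chernoff's bound, with high probability every batch mean of $d_v^\varphi$ is at least $(1-\epsilon/8)w_v^-$. By Markov's inequality and independence, with high probability some batch mean is at most $(1+\epsilon/8)\partial_vF_\varphi$. Take the least estimated batch mean and divide it by $(1+\epsilon/8)^2$.

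Trimming may remove most of the gain of an individual node. The next lemma shows that it removes little from a set. For a source $s$, let $C$ be the set of live edges whose tails are reachable from $s$.

**Lemma 5.** *Add to $G$ a source $s$ with independent outgoing edges, possibly parallel, and no incoming edges. Let $t\in V$ and $Q\subseteq V$. For $a\in Q$, let $\mathcal B_a$ be a decreasing event of $C$ with probability at most $\gamma$. Then*
$$\Pr[s\not\to t,\ Q\to t,\ \mathcal B_a\text{ holds for all }a\in R_t\cap Q]\le\epsilon\,(\Pr[s\to t]+\Pr[Q\to t]).$$

The proof is in the appendix.

**Lemma 6.** *Let $0\le y^v\le y$ for each $v\in Q$. Then*
$$\sum_{v\in Q}w_v^-(y^v)\ge f_\varphi(Q)-F_\varphi(y)-\epsilon(\sigma(Q)+F_1(y)).$$

*Proof.* For each node $u$, cut $[0,y_u]$ at the points $y^v_u$. Represent a piece of length $x$ by an edge from $s$ to $u$ of probability $1-e^{-x}$. This couples the cascades so that each $Y_{y^v}$ is contained in $Y_y$ and is increasing in $C$.

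Apply Lemma 5 with $\mathcal B_v=\{d_v(Y_{y^v})>\theta_v(y^v)\}$, and sum over $t$. The event $\{Q\to t,\ t\notin Y_y\}$ has total $\varphi$-weight at least $f_\varphi(Q)-F_\varphi(y)$. Except on weight $\epsilon(\sigma(Q)+F_1(y))$, some $v\in R_t\cap Q$ satisfies $t\notin Y_{y^v}$ and $\mathcal B_v$ fails. By (1), the weight of this last event is at most $w_v^-(y^v)$ for each $v$. □

**Algorithm 2: Bundle Growth**$(\varphi,\tau,\beta)$

1. Let $V_\tau=\{v:c(v)\le\tau\}$ and $K=\ln(n^3/\epsilon^2)$. Set $y_v=\epsilon^2/n^2$ on $V_\tau$ and $y_v=0$ elsewhere.
2. For $\lambda=n^2/\tau,\ (1-\epsilon)n^2/\tau,\dots$ while $\lambda\ge\epsilon/\beta$, set $I=V_\tau$ and repeat until $I$ is empty:
   - Compute $w$ as in (2), and delete from $I$ every $v$ with $w_v<\lambda c_\tau(v)$.
   - Multiply $y_v$ by $1+\epsilon/K$ for all $v\in I$. If $c_\tau\cdot y$ would reach $\epsilon\beta$, shorten the step to attain equality and return $y$.
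3. Return $y$.

*Proof of Lemma 4.* (a) Estimate $f_\varphi(v)=d_v^\varphi(\emptyset)$ for all affordable $v$, and let $M\le2\,\mathrm{OPT}$ be the largest estimate. For each multiple of $\eta M$ in $[0,M]$, list the cheapest affordable node whose estimate is at least that multiple. Rounding down the estimate of $o$ identifies the required node. This rule of guessing a value and taking the cheapest item is from [8].

(b) Run Algorithm 2. Initially $c_\tau\cdot y\le\epsilon^2\beta$, and always $y_v\le\epsilon n^2$. Each threshold therefore takes $O((K/\epsilon)\log(n/\epsilon))$ steps, and there are $O(\epsilon^{-1}\log(n/\epsilon))$ thresholds. We can make (2) hold in all steps with probability at least $1-\delta_0/2$.

*Rounding.* Take every node with $y_v\ge1$. Arrange the others by decreasing cost as consecutive intervals of lengths $y_v$. Cut the line into unit pieces, and independently select the node at a uniform point of each piece, if there is one. The first selection costs at most $\tau$. Each later selection costs at most the average cost in the preceding piece. The resulting set $A$ thus costs at most $\epsilon\beta+\tau\le B$. It misses $R$ with probability at most $e^{-y(R)}$. Hence $\mathbb Ef_\varphi(A)\ge F_\varphi(y)$ and $F_1(y)\le\mathrm{OPT}$.

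*Gain of a step.* Let $\Delta\le(\epsilon/K)y$ be an increment at threshold $\lambda$. Use $1-e^{-x}\ge xe^{-x}$, and discard the sets with $y(R)>K$. This gives
$$F_\varphi(y+\Delta)-F_\varphi(y)\ge\sum_v\Delta_v\big((1-\epsilon)\partial_vF_\varphi(y)-ne^{-K}\big)\ge(1-2\epsilon)\lambda\,c_\tau\cdot\Delta,$$
because $ne^{-K}=\epsilon^2/n^2\le\epsilon\lambda c_\tau(v)$.

*Total gain.* Let $y$ be the output and $\lambda$ the last threshold used. Every $v\in Q$ has a vector $y^v\le y$ with $w_v^-(y^v)\le\lambda c_\tau(v)/(1-\epsilon)^2$. Indeed, $v$ was deleted at the preceding threshold, and for the first threshold the bound follows from $w_v^-\le n$. Lemma 6 now gives
$$f_\varphi(Q)-F_\varphi(y)-2\epsilon\,\mathrm{OPT}\le(1+O(\epsilon))\lambda\beta.$$
If the algorithm returned in Step 2, then $F_\varphi(y)\ge(1-3\epsilon)\epsilon\lambda\beta$. Otherwise $\lambda\beta\le2\epsilon\le2\epsilon\,\mathrm{OPT}$. In both cases $F_\varphi(y)\ge\epsilon f_\varphi(Q)-O(\epsilon^2)\mathrm{OPT}$.

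Since $0\le f_\varphi(A)\le\mathrm{OPT}$, one rounding has value at least $F_\varphi(y)-\epsilon^2\mathrm{OPT}$ with probability at least $\epsilon^2$. We list $O(\epsilon^{-2}\log(1/\delta_0))$ independent roundings. □

### 3.4 Estimating All Influences

Fix a root $r$ and let $h(v)=\Pr[v\to r]$. We first bound the probability that a node reaches another node with much larger $h$. The proof is in the appendix.

**Lemma 7.** *In an IC graph with $n$ nodes, for any node $s$, any $x\in(0,1]$ and any $\nu\in(0,1)$,*
$$\Pr[s\to a\text{ for some }a\text{ with }h(a)\ge x]\le4(1+\ln(n/\nu))\,h(s)/x+\nu.$$

Give each node a level $\ell(v)\in\{0,\dots,i\}$, with $\ell(r)=0$. Call the levels *$i$-valid* if $h(v)\le2^{-\ell(v)}$ for all $v$, and $h(v)\ge2^{-\ell(v)}/4$ whenever $\ell(v)<i$. An edge has the level of its tail.

Algorithm 3 is a reverse search with RESTART splitting [22]. It keeps a discovered set $W$, a set $P$ of pending edges, and counters $Z_v$. It starts with $W=\{r\}$, the incoming edges of $r$ pending, $Z_r=1$ and all other counters zero. It then calls Search(0).

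```
Algorithm 3: Split Reverse Search
Search(j):
    Split(j)
    while P contains an edge (u,v) of level j:
        remove it from P and flip a fresh coin for it
        if it is live and u is not in W:
            add u to W, and its incoming edges to P
            Z_u <- Z_u + 1
            Split(j)
Split(j):
    if j < i:
        Search(j+1), then undo its changes to W and P
        Search(j+1)
```

**Lemma 8.** *Suppose the levels are $i$-valid and $L\ge\max\{i,\log_2n\}$. Then $\mathbb EZ_s=2^{\ell(s)}h(s)$ and $\mathbb EZ_s^2=O(L^2)$ for every $s$. The search can be simulated in expected time $O((m+n)L)$.*

*Proof.* The *main line* of a call is what remains when all its undone subcalls are ignored. It is an ordinary reverse search, in which each edge is flipped at most once. Induction on the execution gives two invariants.

- When Split($j$) starts, all pending edges of level above $j$ enter one node, whose level is at most $j$.
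- When Split($j$) returns, no pending edge has level above $j$.

*Moments.* Fix $s\ne r$ and put $\ell=\ell(s)$. Let $\omega_j$ be the probability that $s$ reaches a node of level at most $j$.

Consider a call Search($j$) with $j\le\ell$, conditioned on its past. Let $g$ be the probability that its main line adds $s$. Let $X$ be $2^{j-\ell}$ times the increase in $Z_s$ during the call. We claim that
$$\mathbb EX=g,\qquad\mathbb EX^2\le\kappa_jg,\qquad\text{where }\kappa_\ell=1,\quad\kappa_j=\kappa_{j+1}/2+3\omega_j.$$

For $j=\ell$, the variable $X$ is an indicator. For $j<\ell$, write $X=\sum_aD_a$, where $D_a$ is the average of the two values in the $a$-th Split($j$). Given the past, these values are independent and identically distributed. By induction, their mean $\lambda_a$ is the probability that the main line adds $s$ during this Split. Thus $\mathbb EX=\sum_a\mathbb E\lambda_a=g$.

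The first invariant gives $\lambda_a\le\omega_j$. After the $a$-th Split, the conditional mean of $\sum_{a'>a}D_{a'}$ is the probability that the main line adds $s$ later. This requires a live path of unflipped edges from $s$ to the tail of a pending edge. By the second invariant, its probability is at most $\omega_j$. Therefore
$$\mathbb EX^2\le\sum_a\mathbb E\big[(\kappa_{j+1}\lambda_a+\lambda_a^2)/2+2\omega_j\lambda_a\big]\le\kappa_jg.$$

For the initial call, $g=h(s)$. For $j<\ell$, Lemma 7 with $x=2^{-j}/4$ and $\nu=2^{-L}$ gives $\omega_j=O(L2^{j-\ell})$. Hence $\kappa_0=2^{-\ell}+3\sum_{j<\ell}2^{-j}\omega_j=O(L^22^{-\ell})$, and $\mathbb EZ_s^2\le4^\ell\kappa_0h(s)=O(L^2)$.

*Time.* After a node $v$ is added, consider the next two calls to Search, the two calls with which each of these begins, and so on. They form a binary tree with $2^{j-\ell(v)}$ calls of level $j$. An edge into $v$ of level $j>\ell(v)$ is flipped once in each of these level-$j$ calls, and nowhere else for this addition of $v$.

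We draw the live flips in advance, using geometric skips, and visit only the calls that have a live flip in their subtree. The other calls discover nothing. Incoming edges of level at most $\ell(v)$ go on stacks, one per level, and changes are undone from a log.

An addition of $v$ thus costs $O(1+d_{in}(v))$, plus $O(L)$ per live flip drawn in advance. Each node is added at most once in expectation. An edge $e=(u,v)$ yields in expectation at most $2^{\ell(u)}p_eh(v)\le2^{\ell(u)}h(u)\le1$ such flips. Here we used that the event $v\to r$ does not depend on $e$. □

**Lemma 9.** *Given $V_0\subseteq V$, let $\mu(v)$ be the expected number of nodes of $V_0$ reached from $v$. In time $O((m+n)\epsilon^{-2}\log^5(n/(\epsilon\delta)))$ we can, with probability at least $1-\delta$, estimate every $\mu(v)\ge1$ within a factor $1\pm\epsilon$.*

*Proof.* Join each node of $V_0$ to a new root by an edge of probability $p_0=\epsilon/(2n)$. Then $(1-\epsilon/4)p_0\mu(v)\le h(v)\le p_0\mu(v)$. Put $L=\lceil\log_2(2/p_0)\rceil$.

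Given valid levels, average $O(L^2/\epsilon^2)$ runs, aborting the batch if it exceeds ten times its expected-time bound. By Lemma 8 and the Chebyshev and Markov inequalities, the batch estimates a given $2^{\ell(v)}h(v)$ to within $\epsilon/8$ with probability at least $0.8$. Medians of $O(\log(nL/\delta))$ batches are accurate for all nodes with probability at least $1-\delta/(L+1)$.

The all-zero levels are 0-valid. Given $i$-valid levels, raise each level-$i$ node whose estimate is at most $3/8$. The new levels are $(i+1)$-valid.

Once the levels are $L$-valid, every node with $\mu(v)\ge1$ has $2^{\ell(v)}h(v)\ge1/4$. A final round of estimates therefore gives $h(v)$ with relative error at most $\epsilon/2$, and we divide by $p_0$. □

## 4. TIME COMPLEXITY ANALYSIS

*Proof of Theorem 1.* Algorithm 1 makes at most $bT$ choices from lists of length $\mathrm{poly}(1/\epsilon)$. Including Step 2, its tree has $2^{\mathrm{poly}(1/\epsilon)}\log^3n$ nodes. Lemmas 3 and 4 give the time bound for one run.

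It suffices to prove the guarantee for the feasible ordered $O$ that maximizes $\rho(O)\sigma(O)$. Apply Lemma 3. In its first alternative, put $H=O$ and use no bundle slots.

*The comparison point.* Give each $o\in H$ a single slot with share $q_o$. Divide the remaining share $u$ equally among the $1/\epsilon$ bundle slots, and call the resulting vector $q'$. By item 1 of Lemma 3,
$$\prod_{o\notin H}(1-q_o)\ge e^{-u-\epsilon}\ge(1-\epsilon u)^{1/\epsilon}-\epsilon,$$
so $\rho(q')\ge\rho(O)-\epsilon$.

Follow the branch whose coefficients are those of Lemma 1 for $q'$, rounded down to multiples of $\epsilon$. All bundle slots have the same coefficient. By Lemma 1 and the monotonicity of $\rho$, we have $\Psi(z)\le\rho(z)$ whenever the entries of $z$ lie in $[0,1]$.

Define $z_i^*=\chi_{\{o\}}$ for the slot of $o\in H$, and $z_i^*=\epsilon\chi_Q$ for each bundle slot. If $R$ contains $o\in H$, then $\Psi(z^*(R))$ is at least the coefficient of $o$. If $R$ meets $Q$, it is at least the bundle coefficient. Assign each RR set to its first seed of $O$. Item 3 of Lemma 3 and the tangent identity in Lemma 1 give
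$$\langle\Phi(z^*)\rangle\ge\langle\Psi(z^*)\rangle\ge\rho(O)\sigma(O)-4\epsilon\,\mathrm{OPT}.\tag{3}$$

*Convergence.* At each choice, follow the candidate promised by Lemma 4 for $o$ or for $Q$. All these candidates exist with probability at least $1-bT\delta_0=0.9$. Let $x^p$ be the vector with entries $\chi_{A_i^p}$. Summing Lemma 4 over the slots gives
$$\langle\phi(z^{p-1})\cdot(x^p-z^*)\rangle\ge-O(\epsilon)\mathrm{OPT}.$$

Every candidate is feasible, so $\langle\|x^p\|_1\rangle$ and $\langle\|z^p\|_1\rangle$ are at most $b\,\mathrm{OPT}$. Consequently $\langle\|x^p-z^{p-1}\|_1^2\rangle\le2b^2\mathrm{OPT}$.

Put $D_p=\langle\Phi(z^*)-\Phi(z^p)\rangle$. Since $z^p=z^{p-1}+(x^p-z^{p-1})/p$, the two displayed bounds of Lemma 2 yield
$$D_p\le\Big(1-\frac1p\Big)D_{p-1}+\frac{O(\epsilon)\mathrm{OPT}}p+\frac{b^2\mathrm{OPT}}{\eta p^2}.$$
Multiplying by $p$ and summing gives
$$D_T\le\Big(O(\epsilon)+\frac{b^2(1+\ln T)}{\eta T}\Big)\mathrm{OPT}=O(\epsilon)\mathrm{OPT}.\tag{4}$$

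*Rounding.* On this branch, every choice of one candidate per slot costs at most $c(H)+\beta+\tau/\epsilon\le B$, or at most $c(O)$ if there are no bundle slots. The random union $S$ meets $R$ with probability $\rho(z^T(R))$. By Lemma 2, (3) and (4),
$$\mathbb E\sigma(S)\ge\langle\Psi(z^T)\rangle\ge\langle\Phi(z^T)\rangle-\eta b\,\mathrm{OPT}\ge\rho(O)\sigma(O)-O(\epsilon)\mathrm{OPT}.$$
Since $\sigma(S)\le\mathrm{OPT}$, with probability at least $0.9$ one of the $O(1/\epsilon)$ trials falls at most $\epsilon\,\mathrm{OPT}$ below this mean.

One run therefore succeeds with probability at least $0.7$. Repeat it $O(\log(1/\delta))$ times. Estimate the influence of every retained set by Lemma 9, using an auxiliary node with sure edges to the set, and return the best. If no set is retained, return any affordable node. □

**Theorem 2.** *Under LT, if every node is affordable, the guarantee of Theorem 1 can be attained in time $2^{\mathrm{poly}(1/\epsilon)}\tilde O(k_{max}(m+n))$.*

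*Proof.* Fix $O$ as above. Let $\kappa$ be a large constant times $(k_{max}\ln(2n)+\ln(1/\delta))/\epsilon^2$. Charge an RR set $R$ the work $\sum_{v\in R}(1+d_{in}(v))\le m+n$. For a uniform target, the mean work is at most $(m+n)\mathrm{OPT}/n$, since $\sigma(v)\le\mathrm{OPT}$ for all $v$.

Sample RR sets until the work reaches $4\kappa(m+n)$. Keep the first $N$, where $N$ is the largest power of two not exceeding the number completed. By Chernoff's bound, $N\ge\kappa n/(2\,\mathrm{OPT})$ except with probability $\delta/4$.

Consider the events "$R$ meets $S$" for feasible $S$, and "the first seed of $O$ in $R$ lies in $O'$" for $O'\subseteq O$. Each has probability at most $\mathrm{OPT}/n$. Take a union bound over these events and over all powers of two $N\ge\kappa n/(2\,\mathrm{OPT})$. Except with probability $\delta/4$, all their counts are within $\epsilon N\,\mathrm{OPT}/n$ of their means. After scaling by $n/N$, all feasible influences are thus accurate to $\epsilon\,\mathrm{OPT}$, and the credit vector of $O$ is accurate to $2\epsilon\,\mathrm{OPT}$ in $\ell_1$.

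Build an IC graph from the original nodes and one node of cost $2B$ per sample. Its only edges are sure edges from each node to the samples containing it. Its size is $O(\kappa(m+n))$. The influence of a feasible $S$ in this graph is its coverage plus $|S|$, and $|S|\le k_{max}\le\epsilon N\,\mathrm{OPT}/n$. Theorem 1, with failure probability $\delta/2$, and the Lipschitz bound after Lemma 1 finish the proof. □

## 5. RELATED WORK

The greedy rule behind IMAGE goes back to Wolsey [23] and Khuller et al. [17]. For submodular objectives, Feldman et al. [11] proved the ratio $0.427$, and Baliga et al. [3] determined the exact value, about $0.42944$. Yaroslavtsev et al. [24] reach $1/2$ by augmenting greedy prefixes. Enumerating two seeds gives $1-1/e$ with $O(n^4)$ queries [11, 19]. Enumeration also exceeds $1-1/e$ on concentrated optima, so our improvement is in the ratio attainable in nearly linear time.

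The closest results are those of Ene and Nguyen [8], Seddighin [21] and Zhang [25], all with ratio $1-1/e-\epsilon$. The first assumes a value oracle, and the other two assume unit costs. Zhang's $\epsilon^{-3}$ dependence is much better than ours.

Slots for large items come from [8], and Algorithm 1 is a Frank–Wolfe iteration [14]. Algorithm 2 combines decreasing thresholds [2] with fractional growth as in parallel submodular maximization [7, 9]. Its rounding is a form of linear grouping [13].

Feng, Fu and Guo [12] approximate directed two-terminal reliability in $\tilde O(nm/\epsilon^2)$ time, also by restarting searches from saved discovered sets. Lemmas 5 and 7 are directed relatives, with logarithmic losses, of an inequality conjectured by Kozma and Nitzan [18]. That inequality has since been proved for undirected graphs; see [15].

## 6. CONCLUSIONS

For fixed $\epsilon$, BIM under IC admits the ratio $1-\prod_j(1-q_j)-\epsilon$ in nearly linear time, for all positive costs and all budgets. We leave open whether this ratio is attainable in nearly linear time with polynomial dependence on $1/\epsilon$.

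## 7. APPENDIX

**Proof of Lemma 7.** Explore forward from $s$, revealing one edge at a time. Let $M_i$ and $N_i^a$ be the conditional probabilities of $s\to r$ and of $\{s,a\}\to r$ after $i$ steps. Both are martingales.

Suppose step $i$ reveals $e=(u,v)$, with probability $p$ and live indicator $\xi$. The two increments are $(\xi-p)\mu$ and $(\xi-p)\mu^a$, where $\mu$ and $\mu^a$ are the conditional probabilities that $e$ is pivotal for the two events. Since $s$ already reaches $u$, if $e$ is pivotal for $\{s,a\}\to r$ then it is pivotal for $s\to r$. Thus $0\le\mu^a\le\mu$.

Put $y=x/(1+\ln(n/\nu))<1$ and $\lambda_i=\ln\mathbb E_{i-1}e^{-(M_i-M_{i-1})/y}\ge0$. The logarithmic moment generating function of a centered variable increases on $[0,\infty)$. Hence
$$\exp\Big((N_0^a-N_i^a)/y-\sum_{j\le i}\lambda_j\Big)\tag{5}$$
is a supermartingale starting at 1. Except with probability $\nu$, its final value is below $n/\nu$ for every $a$.

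The probability that $M$ ever exceeds $y$ is at most $h(s)/y$. While $M_{i-1}\le y$, the bound $\ln u\le u-1$ gives
$$\lambda_i\le e\cdot\mathbb E_{i-1}\big[e^{-M_i/y}-e^{-M_{i-1}/y}\big].$$
The sum of the $\lambda_i$ until $M$ first exceeds $y$ therefore has mean at most $e(1-e^{-h(s)/y})\le e\,h(s)/y$. So, except with probability $(1+e)h(s)/y$, we have $M_i\le y$ throughout and $\sum\lambda_i\le1$.

In that case the final value of $M$ is 0. If $s$ reaches $a$, the final value of $N^a$ is also 0. If moreover $h(a)\ge x$, then (5) ends at a value of at least $e^{x/y-1}=n/\nu$. Adding the exceptional probabilities proves the lemma. □

The next lemma is due to van den Berg, Häggström and Kahn [4]. We include a proof of the form we use.

**Lemma 10.** *If $\Pr[s\not\to X]>0$ for a node set $X$, then any two decreasing functions of $C$ are nonnegatively correlated given $s\not\to X$.*

*Proof.* Induct on the number of edges. If no edge enters $X$, this is Harris's inequality. Otherwise take $e=(u,v)$ with $u\notin X$ and $v\in X$.

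Conditioning further on $e$ being dead gives the instance $(G-e,X)$. Conditioning on it being live gives $(G-e,X\cup\{u\})$. In each possible case the covariance is nonnegative by induction. By induction applied to $\mathbf 1(s\not\to u)$, both conditional means are at least as large in the second case as in the first. The law of total covariance completes the proof. □

**Proof of Lemma 5.** *Step 1: two martingale bounds.* Replace each edge with $1/2<p_e<1$ by parallel edges of probability at most $1/2$ whose union has probability $p_e$. Explore in reverse from $t$, one edge at a time. After $i$ steps, let $U_i$, $N_i^a$ and $H_i^a$ be the conditional probabilities of
$$\{s\not\to t\},\qquad\{s\not\to t\}\cap\mathcal B_a,\qquad\{s\not\to t,\ a\to t\}.$$

Suppose step $i$ reveals $e=(u,v)$ with $p\le1/2$, and $U_{i-1}>0$. Write $U(\xi),N(\xi),H(\xi)$ for the new values as functions of the live indicator $\xi$, and define $\mu$ by $U(1)=(1-\mu)U(0)$.

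With $e$ live, the event $s\not\to t$ holds exactly when $s$ reaches neither $t$ nor $u$ without $e$. In that case $e$ does not affect $C$. On $s\not\to t$, the conditional probability of $a\to t$ given $C$ is computed with the nodes reached by $s$ deleted, so it is decreasing in $C$. Lemma 10 therefore gives
$$(1-\mu)N(0)\le N(1)\le N(0),\qquad H(1)\ge(1-\mu)H(0).\tag{6}$$

Put
$$\zeta_i=U_i/U_{i-1}-1=\mu(p-\xi)/(1-p\mu)\in[-1,1],\qquad v_i=\mathbb E_{i-1}\zeta_i^2.$$
In all other steps the three martingales do not move, and we put $v_i=0$. Let $\Gamma_i=\sum_{j\le i}v_j$, with final value $\Gamma$.

By (6), the conditional covariance of $H_i^a$ and $N_i^a$ is at most
$$p(1-p)\mu^2H(0)N(0)\le v_iH_{i-1}^aN_{i-1}^a.$$
Hence $H_i^aN_i^ae^{-\Gamma_i}$ is a supermartingale. The exploration determines both $\Gamma$ and $R_t$. Thus, for $D>1$,
$$\Pr[s\not\to t,\ a\to t,\ \mathcal B_a,\ \Gamma\le12\ln D]\le D^{12}\gamma\Pr[s\not\to t,\ a\to t].\tag{7}$$

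On $[-1,1]$ we have $\sqrt{1+\zeta}\le1+\zeta/2-\zeta^2/12$. So $\sqrt{U_i}\,e^{\Gamma_i/12}$ is a supermartingale as well. It follows that $\mathbb E[(e^{\Gamma/12}-1)\mathbf 1(s\not\to t)]\le\sqrt{U_0}-U_0\le(1-U_0)/2$, and hence
$$\Pr[s\not\to t,\ \Gamma>12\ln D]\le\frac{\Pr[s\to t]}{2(D-1)}.\tag{8}$$

*Step 2: summing over scales.* Let $J=1+\log_2n$ and $D=9J/\epsilon$, so that $\gamma=D^{-13}$. Put $X=\Pr[s\to t]+\Pr[Q\to t]$. Split the event in the lemma into at most $J$ events $\mathcal E_j$, according to $2^j\le|R_t\cap Q|<2^{j+1}$.

Fix $j$, and add an independent edge of probability $1-e^{-2^{-j}}$ from $s$ to each node of $Q$. Write $\Pr'$ for probability in the enlarged graph. There the original events $\mathcal B_a$ are still decreasing in the reachable live edges, and $\Pr'[s\to t]\le X$.

Given any original outcome in $\mathcal E_j$, no added edge into $R_t$ is live with probability at least $e^{-2}$. On $\mathcal E_j$, at least $2^j$ nodes $a\in Q$ satisfy both $a\to t$ and $\mathcal B_a$. Applying (7) and (8) in the enlarged graph gives
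$$e^{-2}\Pr[\mathcal E_j]\le\frac{X}{2(D-1)}+\frac1D\sum_{a\in Q}2^{-j}\Pr{}'[s\not\to t,\ a\to t].$$

With $Z=2^{-j}|R_t\cap Q|$, the sum is at most $\mathbb E[Ze^{-Z}]\le X/e$. Since $D-1\ge8J/\epsilon$, summing over $j$ gives at most $(e^2/16+e/9)\epsilon X\le\epsilon X$. □
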